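# Convergence Rates of Nash Equilibria in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

When the payoffs of a finite game can only be sampled, its Nash equilibria are usually estimated by those of the game of sample means. Vorobeychik proved that this estimate is consistent in one direction: every empirical equilibrium is eventually near a true one. We study the speed of this convergence, with no regularity assumption on the game. First, for noise with nonsingular covariance, we show that the error either vanishes with probability tending to one or has an exact polynomial rate and a limit law. We bound the exponent by a McKelvey–McLennan number. Second, we construct games that come close to this bound. With $m$ players, two actions each and $n$ samples, the worst rate is $n^{-1/(2q)}$, where $q$ lies between $(m-1)!$ and the integer nearest to $m!/e$. Finally, we give an estimator that recovers the entire equilibrium set of every finite game, in two-sided Hausdorff distance, at the optimal rate $n^{-1/2}$.

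Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]

General Terms: Economics, Theory

Additional Key Words and Phrases: Empirical games, Nash equilibrium, rate of convergence

## 1. INTRODUCTION

Many strategic settings are available to the analyst only through a simulator. The usual procedure is to average $n$ payoff samples for each pure strategy profile and to solve the resulting empirical game. Its basic justification is the consistency theorem of Vorobeychik [2010, Theorem 5.3]: in every finite game, the directed Hausdorff distance from the empirical equilibria to the true ones tends to zero almost surely. That theorem gives no rate. Moreover, as its author notes, the distance in the other direction need not tend to zero.

Near a regular equilibrium, the implicit function theorem gives the rate $n^{-1/2}$. The consistency theorem, however, also covers games with ties, redundant strategies and continua of equilibria. We strengthen it for this full class of games.

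We first prove a limit theorem for the error, with a bound on its exponent that depends only on the numbers of players and actions. We then show that the bound is close to the truth. It is exact for $2\times K\times K$ games, and it is within a factor of about $m/e$ for $m$ players with two actions each. For $m\ge3$ players with $K$ actions each, the worst rate is $n^{-1/(2q)}$ with $q=(\Theta(m))^{m(K-1)}$, both in probability and almost surely. Lastly, we show that the slow rate and the one-sidedness can be removed together. After a suitable small adjustment of the estimated payoffs, the equilibrium set converges in both directions at the rate $n^{-1/2}$.

## 2. RELATED WORK

### 2.1 Statistical Analysis of Empirical Games

Finite-sample guarantees for empirical games have been developed by Tuyls et al. [2018], Areyan Viqueira et al. [2019] and Cousins et al. [2022]. They show that the equilibria of each of the two games, true and empirical, have small regret in the other. They do not bound the distance between strategies. For general sample average problems, King and Rockafellar [1993] obtain limit laws at scale $n^{-1/2}$ under regularity conditions. Chernozhukov et al. [2007] estimate solution sets by level sets of an empirical criterion, at a rate governed by an assumed growth exponent of that criterion.

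### 2.2 Error Bounds and Degenerate Equilibria

Small violations of polynomial constraints can be converted into distances by effective Łojasiewicz inequalities [D'Acunto and Kurdyka 2005; Li et al. 2015; Basu and Mohammad-Nezhad 2024]. For $m$ players with two actions, this route gives a Hölder exponent $1/q$ with $q$ roughly $(6m)^m$ (see Proposition 4.3). For isolated equilibria, the bound of Kollár [1999] gives roughly $(2m)^m$. These results cover every perturbation of the payoffs. We use the randomness of the perturbation to reach roughly $(m/e)^m$, without assuming isolation, and we show that the constant $1/e$ is best possible.

The numbers in our upper bound were introduced by McKelvey and McLennan [1997] to count totally mixed equilibria. They also occur as algebraic degrees of equilibrium probabilities [Orzech and Rinard 2026]. Our proof uses the semialgebraic view of equilibria [Blume and Zame 1994], generic regularity [Harsanyi 1973], and the counting of conjugate Puiseux branches familiar from homotopy continuation [Sommese and Wampler 2005].

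Degenerate equilibria have been built by encoding polynomials in games [Datta 2003; Pahl 2026], and a $2\times3\times3$ example of multiplicity four appears in [arXiv:2612.50105]. Etessami and Yannakakis [2010] use repeated squaring to separate small regret from small distance. A chain of squarings at most doubles the order of degeneracy with each variable, so it cannot exceed $2^m$ for $m$ players with two actions. We know of no earlier construction of factorial order.

## 3. FINITE GAMES AND THEIR EMPIRICAL COUNTERPARTS

There are $m\ge2$ players. Player $i$ has the pure strategies $A_i=\{0,1,\dots,k_i\}$, where $k_i\ge1$. We call $(k_1+1)\times\dots\times(k_m+1)$ the *format* of the game and put $A=\prod_iA_i$. The set $S$ of mixed profiles has dimension $k=\sum_ik_i$.

A game is a payoff array $v\in\mathcal U=\mathbb R^{m|A|}$, extended multilinearly to $S$. Its set of Nash equilibria $\mathcal N(v)$ is nonempty and compact, and the correspondence $\mathcal N(\cdot)$ has a closed graph. Norms are maximum norms unless stated otherwise. The directed and two-sided Hausdorff distances are
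$$h_D(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y),\qquad h(X,Y)=\max\{h_D(X,Y),h_D(Y,X)\}.$$

The simulator returns i.i.d. payoff arrays with mean $u$ and finite covariance matrix $\Sigma$. Entries of the same array may be dependent. The average of $n$ arrays is $\hat u_n$, and we write $\mathcal N=\mathcal N(u)$ and $\mathcal N_n=\mathcal N(\hat u_n)$. In this notation, the consistency theorem says that $h_D(\mathcal N_n,\mathcal N)\to0$ a.s.

DEFINITION 3.1. *For an integer vector $\kappa$ with $0\le\kappa_i\le k_i$, let $c(\kappa)$ be the coefficient of $\prod_i\zeta_i^{\kappa_i}$ in $\prod_i\big(\sum_{j\ne i}\zeta_j\big)^{\kappa_i}$. Let $M=\max_\kappa c(\kappa)$.*

REMARK 3.2. *Summing all coefficients shows that $1\le M\le(m-1)^k$, so $M=1$ for two players. If each player has two actions, $c(\kappa)$ counts the derangements of $\sum_i\kappa_i$ objects. Then $M$ is the derangement number $!m$, the integer nearest to $m!/e$.*

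A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts [Bochnak et al. 1998].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection.
- **(F2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. The boundary of any semialgebraic set has Lebesgue measure zero.
- **(F3)** A bounded semialgebraic function of $t>0$ equals $\xi(t^{1/q})$ for small $t$, where $q$ is a positive integer and $\xi$ is a convergent power series.

By (F1), $\mathcal N(\cdot)$ is semialgebraic, and so are the Hausdorff distances between its values.

## 4. RATE RESULTS ABOUT EMPIRICAL NASH EQUILIBRIA

Our first result attaches an exact rate to every finite game.

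THEOREM 4.1. *Every game $u$ has an exponent $\theta(u)\in\mathbb Q\cup\{\infty\}$, with $\theta(u)\ge1/M$, such that the following holds for every noise distribution with nonsingular $\Sigma$.*

*(a) If $\theta(u)=\infty$, then $\Pr\{\mathcal N_n\subset\mathcal N\}\to1$.*

*(b) If $\theta(u)<\infty$, then $n^{\theta(u)/2}\,h_D(\mathcal N_n,\mathcal N)$ converges in distribution to a finite random variable that is positive with positive probability.*

The proof is in Appendix A. Remark 3.2 now gives explicit rates.

COROLLARY 4.2. *If $\Sigma$ is nonsingular, then $h_D(\mathcal N_n,\mathcal N)=O_P(n^{-1/(2M)})$ in every finite game. For two players this rate is $n^{-1/2}$, and for $m$ players with two actions it is $n^{-1/(2\cdot !m)}$.*

The hypothesis holds, for example, when all entries are sampled independently with positive variances. It fails when the noise preserves an exact symmetry of the game. For singular noise, and for almost sure convergence, a weaker exponent follows from D'Acunto and Kurdyka [2005] by a routine argument, given in Appendix B. We record it for comparison with our lower bounds.

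PROPOSITION 4.3. *Let $Q=(m-1)(6m-9)^{k-1}$. For every $u$ there is $C$ such that $h_D(\mathcal N(v),\mathcal N)\le C\|v-u\|^{1/Q}$ for all $v$. Hence, for any $\Sigma$,*
$$h_D(\mathcal N_n,\mathcal N)=O\big((n^{-1}\log\log n)^{1/(2Q)}\big)\quad\text{a.s.}$$

## 5. LOWER BOUNDS ON EQUILIBRIUM ESTIMATION ERROR

Define the *worst-case order* of a format as
$$q^*=\sup_{u\in\mathcal U}1/\theta(u).$$
By Theorem 4.1, $n^{-1/(2q^*)}$ is the best polynomial rate in probability that holds for all games of the format, and $q^*\le M$. In this section we bound $q^*$ from below.

### 5.1 A Criterion for Slow Convergence

Let $s^*$ be the profile in which all players mix uniformly. We use the coordinates $x_{il}=s_i(l)-s_i^*(l)$ for $1\le l\le k_i$, and call $(x_{il})_l$ the *block* of player $i$.

A polynomial map $F=(F_{il}):\mathbb R^k\to\mathbb R^k$ is *admissible* if each $F_{il}$ is independent of block $i$ and affine in each other block. Such a map defines a game by
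$$u_i(0,s_{-i})=0,\qquad u_i(l,s_{-i})=F_{il}(x).$$
Indeed, a function that is affine in each block is the multilinear extension of its values at pure profiles. The totally mixed equilibria of this game are the zeros of $F$ in the relative interior of $S$.

LEMMA 5.1. *Let $F$ be admissible with $F(0)=0$. Suppose that $k-1$ of its components have independent differentials at $0$, so that they define a smooth curve through $0$. Suppose that the remaining component vanishes at $0$ to finite order $L$ along this curve. Then the game defined by $F$ has $\theta(u)\le1/L$.*

The proof is in Appendix C.

### 5.2 Games with Many Players

The classical way to obtain a high order is a chain of equations $y_{\nu+1}=y_\nu^{r_\nu}$, as in the examples of Kollár [1999]. Admissible maps contain no powers, and a copy of a variable uses up an equation. We get around this by changing coordinates, so that a single set of $m$ variables supplies all the powers $m-1,m-2,\dots,2$, up to negligible errors.

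On $\mathbb R^m$, with coordinates $x_1,\dots,x_m$, define new linear coordinates $w_1,\dots,w_m$ by
$$x_i=w_1+i\,w_2+\dots+i^{m-1}w_m .$$
Let $V_j=\{w_{j+1}=\dots=w_m=0\}$. Since Vandermonde matrices are invertible, any $j$ of the $x_i$ form a coordinate system on $V_j$. The next lemma is an instance of a known spanning property of products of linear forms [Tohăneanu 2010].

LEMMA 5.2. *For $1\le j\le m-2$ there is a homogeneous polynomial $P_j(x)$ of degree $m-j$ that has only squarefree monomials, does not involve $x_j$, and equals $w_j^{m-j}$ on $V_j$.*

PROOF. We show by induction on $r\le m-j$ that $w_j^r$ agrees on $V_j$ with a combination of squarefree monomials of degree $r$ that avoid $x_j$. The case $r=0$ is trivial. If $r<m-j$, each such monomial omits $m-1-r\ge j$ variables besides $x_j$. On $V_j$, the form $w_j$ is a linear combination of these omitted variables. Multiplying the monomial by this combination gives squarefree monomials of degree $r+1$ that avoid $x_j$. □

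THEOREM 5.3. *For $m\ge3$ players with $K\ge2$ actions each, $q^*\ge((m-1)!)^{K-1}$.*

PROOF. Put $V=V_{m-2}$. On $V$ we have $x_m=\alpha(x_1,\dots,x_{m-2})$ and $x_{m-1}=\beta(x_1,\dots,x_{m-2})$ for linear forms $\alpha,\beta$. The forms $\lambda_{m-1}=x_m-\alpha$ and $\lambda_m=x_{m-1}-\beta$ are independent and have common zero set $V$. Note that $\lambda_i$ does not involve $x_i$. For $i,j\le m-2$, choose a linear form $\ell_{i,j}$ that does not involve $x_i$ and equals $w_j$ on $V$.

Write $x^l=(x_{1l},\dots,x_{ml})$ for $1\le l\le K-1$, and set $x^K=0$. Define
$$F_{il}=\begin{cases}P_i(x^l)-\ell_{i,i+1}(x^l),& i\le m-3,\\ P_{m-2}(x^l)-\ell_{m-2,1}(x^{l+1}),& i=m-2,\\ \lambda_i(x^l),& i\in\{m-1,m\}.\end{cases}$$
The entries of $x^l$ belong to distinct players, so $F$ is admissible.

The components of the last two players vanish exactly on $V^{K-1}$. This space has dimension $p=(m-2)(K-1)$. For $\nu=(l-1)(m-2)+j$ with $1\le j\le m-2$, put
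$$y_\nu=w_j(x^l),\qquad r_\nu=m-j\ge2,$$
and let $E_\nu$ be the restriction of $F_{jl}$ to $V^{K-1}$. The $y_\nu$ are coordinates on that space.

On $V$, the polynomial $P_j-w_j^{m-j}$ is homogeneous of degree at least two and vanishes on $V_j$. Each of its monomials in $w$ therefore contains one of $w_{j+1},\dots,w_{m-2}$ and at least one further factor. It follows that $E_p=y_p^{r_p}$ and that, for $\nu<p$,
$$E_\nu=y_\nu^{r_\nu}-y_{\nu+1}+\sum_{\mu>\nu}y_\mu\,g_{\nu\mu}(y),\tag{1}$$
where the $g_{\nu\mu}$ are polynomials with $g_{\nu\mu}(0)=0$.

The differentials of $E_1,\dots,E_{p-1}$ at $0$ are $-dy_2,\dots,-dy_p$. Thus the components of $F$ other than $F_{m-2,K-1}$ have independent differentials. They define a smooth curve with parameter $\tau=y_1$, on which $y=O(|\tau|)$.

We claim that along this curve
$$y_{\nu+1}=y_\nu^{r_\nu}\,(1+O(|\tau|))\qquad(1\le\nu<p).\tag{2}$$
We argue by downward induction on $\nu$. If (2) holds for all larger indices, then $y_\mu=O(|y_{\nu+1}|)$ for every $\mu>\nu$. The sum in (1) is then $O(|\tau|\,|y_{\nu+1}|)$, and $E_\nu=0$ gives (2).

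By (2), $E_p=\tau^L(1+O(|\tau|))$ along the curve, where $L=\prod_{\nu=1}^p r_\nu=((m-1)!)^{K-1}$. Lemma 5.1 completes the proof. □

For example, with four players and two actions the construction allows
$$F_1=x_2x_3x_4+x_2-x_3,\qquad F_2=\tfrac16(2x_1x_3-3x_1x_4+x_3x_4),$$
$$F_3=2x_1-3x_2+x_4,\qquad F_4=x_1-2x_2+x_3 .$$
On the plane $F_3=F_4=0$ we have $F_2=w_2^2$, and $F_1=0$ forces $w_2\sim w_1^3$ near the origin. The rate in this game is therefore no faster than $n^{-1/12}$. By Corollary 4.2, no game of this format is slower than $n^{-1/18}$.

### 5.3 Formats in Which the Upper Bound Is Attained

THEOREM 5.4. *For the format $2\times K\times K$ we have $q^*=M=2(K-1)$.*

PROOF. Denote the three blocks by $x$, $(y_l)$ and $(y'_l)$, and put $y_0=y_0'=1$. Give player 2 the components $y'_l-xy'_{l-1}$, player 3 the components $y_l-xy_{l-1}$, and player 1 the component $y_{K-1}y'_{K-1}$. This map is admissible. The components of players 2 and 3 have independent differentials and define the curve $y_l=y_l'=x^l$. On this curve the component of player 1 is $x^{2(K-1)}$. So $q^*\ge2(K-1)$ by Lemma 5.1.

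Conversely, $c(0,\kappa_2,\kappa_3)\le1$. Taking the part linear in $\zeta_1$ shows that $c(1,\kappa_2,\kappa_3)$ is a coefficient of
$$(\zeta_2+\zeta_3)\big(\kappa_2\,\zeta_3^{\kappa_2-1}\zeta_2^{\kappa_3}+\kappa_3\,\zeta_3^{\kappa_2}\zeta_2^{\kappa_3-1}\big),$$
and so is at most $\kappa_2+\kappa_3$. Hence $q^*\le M\le2(K-1)$. □

### 5.4 Discussion

The lower bounds also limit almost sure convergence. Let $q^{\rm as}$ be the infimum of those $q>0$ for which $h_D(\mathcal N_n,\mathcal N)=O(n^{-1/(2q)})$ a.s., for all games of the format and all noise with finite covariance.

COROLLARY 5.5. *For $m\ge3$ players with $K$ actions each, so that $k=m(K-1)$,*
$$(m/4)^k\le q^*\le(m-1)^k\qquad\text{and}\qquad q^*\le q^{\rm as}\le(6m)^k.$$
*If $K=2$, then $(m-1)!\le q^*\le\ !m$.*

PROOF. Since $m^{1/m}<4/e$, we have $(m-1)!\ge(m/e)^m/m\ge(m/4)^m$. The bounds on $q^*$ now follow from Theorems 4.1 and 5.3 and Remark 3.2. An almost sure rate is also a rate in probability, so $q^*\le q^{\rm as}$. Proposition 4.3 gives $q^{\rm as}\le Q\le(6m)^k$. □

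The table compares our bounds for two actions with Kollár's exponent $\binom{m-1}{\lfloor(m-1)/2\rfloor}(m-1)^m$. The latter covers all perturbations, but only isolated equilibria.

| Players | Lower bound on $q^*$ | Upper bound on $q^*$ | Kollár's exponent |
|---|---|---|---|
| 3 | 2 | 2 | 16 |
| 4 | 6 | 9 | 243 |
| 5 | 24 | 44 | 6,144 |
| 6 | 120 | 265 | 156,250 |

Enlarging the first argument of $h_D$ cannot decrease it. Our lower bounds therefore apply to every estimator that contains $\mathcal N_n$. This includes the sets of approximate empirical equilibria used by Vorobeychik [2010] and in later work, whatever tolerance is chosen.

## 6. EQUILIBRIUM ESTIMATION BY PROJECTION

In the games above, noise destroys a degeneracy of the payoffs. We now define an estimator that detects the degeneracy and restores it before solving the game. Restricting an ill-conditioned problem to its degenerate locus is an idea of Kahan [1972], and our threshold rule is of the Hodges type [van der Vaart 1998, Chapter 8].

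We use the generic strict continuity theorem of Daniilidis and Pang [2011] in the following form. *Let a semialgebraic correspondence on a semialgebraic set $X$ have nonempty compact values in a fixed bounded set. Then it is locally Lipschitz with respect to $h$, relative to $X$, outside a subset of dimension less than $\dim X$.*

LEMMA 6.1. *For each format there are closed semialgebraic sets $\mathcal U=X_0\supset X_1\supset\dots\supset X_{J+1}=\emptyset$ of strictly decreasing dimensions with the following property. For every $u\in X_j\setminus X_{j+1}$ there is $C$ such that*
$$h(\mathcal N(v),\mathcal N(u))\le C\|v-u\|\quad\text{for all }v\in X_j .$$

PROOF. Given a nonempty $X_j$, let $X_{j+1}$ be the set of its points at which the restriction of $\mathcal N(\cdot)$ to $X_j$ is not locally Lipschitz. This set is closed, and it is semialgebraic by (F1). It has smaller dimension by the theorem just quoted, so the process ends. The inequality holds for $v\in X_j$ near $u$ by construction. It extends to all of $X_j$ with a larger constant because $h\le1$. □

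Let $j_n$ be the largest $j\le J$ with $\operatorname{dist}(\hat u_n,X_j)\le n^{-1/4}$. Let $\tilde u_n$ be a point of $X_{j_n}$ nearest to $\hat u_n$, with ties broken lexicographically. The *projection estimator* is
$$\tilde{\mathcal N}_n=\mathcal N(\tilde u_n).$$
It uses only $\hat u_n$, $n$ and the format.

THEOREM 6.2. *For every finite game there is $C$ such that, for any $\Sigma$, almost surely for all large $n$,*
$$h(\tilde{\mathcal N}_n,\mathcal N)\le C\|\hat u_n-u\|.$$
*Consequently $h(\tilde{\mathcal N}_n,\mathcal N)$ is $O_P(n^{-1/2})$, and it is $O(\sqrt{n^{-1}\log\log n})$ a.s. For games outside the null set $X_1$, almost surely $\tilde{\mathcal N}_n=\mathcal N_n$ for all large $n$.*

PROOF. Let $u\in X_j\setminus X_{j+1}$. As $X_{j+1}$ is closed, $\operatorname{dist}(u,X_{j+1})\in(0,\infty]$. By the law of the iterated logarithm, almost surely for large $n$,
$$\|\hat u_n-u\|\le n^{-1/4}<\tfrac12\operatorname{dist}(u,X_{j+1}).$$
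Then $\operatorname{dist}(\hat u_n,X_j)\le n^{-1/4}<\operatorname{dist}(\hat u_n,X_{j+1})$. The sets are nested, so $j_n=j$.

Since $u\in X_j$, we have $\|\tilde u_n-\hat u_n\|\le\|u-\hat u_n\|$, and hence $\|\tilde u_n-u\|\le2\|\hat u_n-u\|$. Lemma 6.1 gives the inequality. The two rates follow from the central limit theorem and the law of the iterated logarithm. Finally, $j_n=0$ implies $\tilde u_n=\hat u_n$. □

A standard two-point argument shows that the rate in probability cannot be improved.

PROPOSITION 6.3. *Under standard Gaussian noise, no estimator has two-sided Hausdorff error $o_P(n^{-1/2})$ in every game of a given format.*

PROOF. For $\alpha\in(0,1)$, let action 0 pay zero to every player. Let action 1 pay $s_2(1)-\frac12$ to player 1 and $\alpha-s_1(1)$ to player 2. Let all remaining actions pay $-1$. The equilibrium is unique and has $s_1(1)=\alpha$.

The payoff array is affine in $\alpha$. The laws of $n$ samples at $\alpha$ and at $\alpha+n^{-1/2}$ therefore have total variation distance $1-c$, for a constant $c>0$. Let $p_n(\alpha)$ be the probability of an error of at least $n^{-1/2}/2$. No output has a smaller error in both games, so
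$$p_n(\alpha)+p_n(\alpha+n^{-1/2})\ge c.$$
Integrating over $\alpha\in(0,\frac12)$ gives $\int_0^1p_n\ge c/4$ for $n\ge4$. By dominated convergence, $p_n(\alpha)$ cannot tend to zero for every $\alpha$. □

REMARK 6.4. *The constant in Theorem 6.2 and the sample size at which it takes effect depend on the game. No estimator is uniformly consistent in $h$ under Gaussian noise, because games with a unique equilibrium lie arbitrarily close to the zero game, whose equilibrium set is $S$. The sets $X_j$ can be computed by quantifier elimination, but we make no claim of computational efficiency.*

## 7. CONCLUSION

We have strengthened the consistency theorem for empirical Nash equilibria in two ways. For the usual estimator, we obtained a limit law and nearly matching bounds on the worst-case exponent. For the projection estimator, we obtained two-sided convergence at the optimal rate in every finite game. The exact value of $q^*$ remains open for general formats; with two actions per player, the gap is a factor of about $m/e$. We also leave open whether $q^{\rm as}=q^*$.

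## REFERENCES

Areyan Viqueira, E., Cousins, C., Upfal, E., and Greenwald, A. 2019. Learning equilibria of simulation-based games. arXiv:1905.13379.

arXiv:2612.50105. Nash discriminants and the maximum number of Nash equilibria of binary games. Preprint.

Basu, S. and Mohammad-Nezhad, A. 2024. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma 12*. arXiv:2211.10034.

Blume, L. E. and Zame, W. R. 1994. The algebraic geometry of perfect and sequential equilibrium. *Econometrica 62*, 783–794.

Bochnak, J., Coste, M., and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Chernozhukov, V., Hong, H., and Tamer, E. 2007. Estimation and confidence regions for parameter sets in econometric models. *Econometrica 75*, 1243–1284.

Cousins, C., Mishra, B., Areyan Viqueira, E., and Greenwald, A. 2022. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.

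D'Acunto, D. and Kurdyka, K. 2005. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici 87*, 51–61.

Daniilidis, A. and Pang, C. H. J. 2011. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *Journal of the London Mathematical Society 83*, 637–658.

Datta, R. S. 2003. Universality of Nash equilibria. *Mathematics of Operations Research 28*, 424–432.

Etessami, K. and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing 39*, 2531–2597.

Harsanyi, J. C. 1973. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory 2*, 235–250.

Kahan, W. 1972. Conserving confluence curbs ill-condition. Tech. rep., University of California, Berkeley.

King, A. J. and Rockafellar, R. T. 1993. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Mathematics of Operations Research 18*, 148–162.

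Kollár, J. 1999. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica 38*, 213–221.

Li, G., Mordukhovich, B. S., and Pham, T. S. 2015. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Mathematical Programming 153*, 333–362.

McKelvey, R. D. and McLennan, A. 1997. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory 72*, 411–425.

Orzech, E. and Rinard, M. 2026. Nash equilibria with derangement degree probabilities. arXiv:2605.27257.

Pahl, L. 2026. Index and robustness of mixed equilibria: An algebraic approach. arXiv:2603.04298.

Sommese, A. J. and Wampler, C. W. 2005. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific.

Tohăneanu, Ş. O. 2010. On the De Boer–Pellikaan method for computing minimum distance. *Journal of Symbolic Computation 45*, 965–974.

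Tuyls, K., Perolat, J., Lanctot, M., Leibo, J. Z., and Graepel, T. 2018. A generalised method for empirical game theoretic analysis. arXiv:1803.06376.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Vorobeychik, Y. 2010. Probabilistic analysis of simulation-based games. *ACM Transactions on Modeling and Computer Simulation 20*, 3.

## Appendix

## A. PROOF OF THEOREM 4.1

For $t>0$ and $z\in\mathcal U$, define the bounded semialgebraic function
$$\phi(t,z)=h_D(\mathcal N(u+tz),\mathcal N).$$
With $Z_n=\sqrt n(\hat u_n-u)$, we have $h_D(\mathcal N_n,\mathcal N)=\phi(n^{-1/2},Z_n)$. We first study $\phi$ for fixed $z$, and then substitute $Z_n$.

We need the multihomogeneous Bézout theorem [Sommese and Wampler 2005, Chapter 8]. *Let the unknowns of a square polynomial system be divided into blocks of sizes $\kappa_1,\dots,\kappa_m$, and let equation $e$ have degree at most $d_{ej}$ in block $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_j\zeta_j^{\kappa_j}$ in $\prod_e\sum_jd_{ej}\zeta_j$.*

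LEMMA A.1. *For Lebesgue almost every $z$, $\phi(t,z)=O(t^{1/M})$ as $t\downarrow0$.*

PROOF. Consider supports $B=(B_1,\dots,B_m)$, not all singletons. Put $\kappa_i=|B_i|-1$ and fix $b_i\in B_i$. The probabilities $s_i(a)$ with $a\in B_i\setminus\{b_i\}$ are coordinates $x$ on the affine hull of the corresponding face of $S$. Let $F_B^v(x)$ be the square system with components
$$v_i(a,s_{-i})-v_i(b_i,s_{-i}),\qquad a\in B_i\setminus\{b_i\}.$$
It vanishes at every equilibrium of $v$ with support $B$. The $\kappa_i$ components of player $i$ have degree zero in block $i$ and degree at most one in each other block. So the system has at most $c(\kappa)\le M$ isolated complex zeros.

Call $v$ *good* if, for every $B$, the Jacobian of $F_B^v$ is nonsingular at all its real zeros. Adding a constant to $v_i(a,\cdot)$, for $a\in B_i\setminus\{b_i\}$, shifts one component of $F_B^v$ and leaves the others unchanged. By the theorems of Sard and Fubini, almost every $v$ is therefore good.

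By (F1) and (F2), the games that are not good lie in the zero set of a nonzero polynomial $P$. Write $P(u+tz)=t^eP_e(z)+O(t^{e+1})$, with $P_e$ a nonzero polynomial. Almost every $z$ has $P_e(z)\ne0$. Fix such a $z$. Then $u+tz$ is good for all small $t>0$.

By (F1), we can select $s(t)\in\mathcal N(u+tz)$ semialgebraically so that $\operatorname{dist}(s(t),\mathcal N)=\phi(t,z)$. By (F3), $s(t)$ has a constant support $B$ for small $t$ and converges to a profile $s(0)$. The graph of $\mathcal N(\cdot)$ is closed, so $s(0)\in\mathcal N$. If $s(t)$ is pure, it equals $s(0)$ and we are done. Otherwise write its coordinates as $x(t)=\xi(t^{1/q})$, where $\xi$ is a vector of convergent power series and $q$ is minimal.

The identity
$$F_B^{\,u+\tau^qz}(\xi(\tau))=0$$
holds for small $\tau>0$, and hence for all small complex $\tau$. The Jacobian determinant of this system at $\xi(\tau)$ is analytic in $\tau$ and nonzero for small $\tau>0$. It is therefore nonzero on a punctured disc about $0$.

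By minimality, $q$ and the exponents occurring in $\xi$ have greatest common divisor one. The $q$ series $\xi(\omega\tau)$ with $\omega^q=1$ are thus pairwise distinct, and so are their values at any sufficiently small $\tau\ne0$. These values are nonsingular, hence isolated, zeros of the same system $F_B^{\,u+\tau^qz}$. Consequently $q\le M$, and
$$\phi(t,z)\le\|s(t)-s(0)\|=O(t^{1/q})=O(t^{1/M}).\qquad\square$$

LEMMA A.2. *Let $Z_n$ converge in distribution to a random vector $Z$ that has a density. Let $r(t,z)$ be semialgebraic, and suppose that it has a finite limit $\psi(z)$ as $t\downarrow0$ for almost every $z$. Then $r(n^{-1/2},Z_n)$ converges in distribution to $\psi(Z)$.*

PROOF. By (F2) and the portmanteau theorem, $\Pr\{Z_n\in G\}\to\Pr\{Z\in G\}$ for every semialgebraic $G$. Put $\psi=0$ where there is no finite limit. Then $\psi$ is semialgebraic, and taking $G=\{\psi\le c\}$ shows that $\psi(Z_n)$ converges in distribution to $\psi(Z)$.

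For $\eta,\delta>0$, the set
$$G_\delta=\{z:\ |r(t,z)-\psi(z)|\le\eta\text{ for all }t\in(0,\delta]\}$$
is semialgebraic. Hence
$$\limsup_n\Pr\{|r(n^{-1/2},Z_n)-\psi(Z_n)|>\eta\}\le\Pr\{Z\notin G_\delta\}.$$
The right side tends to zero as $\delta\downarrow0$. Slutsky's lemma completes the proof. □

PROOF OF THEOREM 4.1. Fix $z$. By (F3), either $\phi(t,z)=0$ for all small $t$, or $\phi(t,z)\sim b(z)t^{\vartheta(z)}$ with $b(z)>0$ and $\vartheta(z)$ rational. In the first case put $\vartheta(z)=\infty$.

By (F2), the graph of $\phi$ lies in the zero set of a nonzero polynomial $\sum_{i,j}a_{ij}(z)t^iy^j$. For almost every $z$, some $a_{ij}(z)$ is nonzero. For such $z$ with $\vartheta(z)<\infty$, substitute $y=\phi(t,z)$. The terms of lowest order in $t$ must cancel, so $i+j\vartheta(z)=i'+j'\vartheta(z)$ for two distinct pairs of exponents of the polynomial. Thus, outside a null set, $\vartheta$ takes only finitely many values. Its level sets are semialgebraic by (F1).

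Define $\theta(u)$ as the least value that $\vartheta$ takes on a set of positive Lebesgue measure. This definition does not involve the noise, and $\theta(u)\ge1/M$ by Lemma A.1.

By the central limit theorem, $Z_n$ converges in distribution to $Z\sim N(0,\Sigma)$, which has an everywhere positive density. If $\theta(u)=\infty$, apply Lemma A.2 to the indicator of $\{\phi>0\}$. Its limit is zero almost everywhere, which proves (a). Otherwise apply the lemma to $t^{-\theta(u)}\phi(t,z)$. Its limit is finite almost everywhere, and it is positive on the set $\{\vartheta=\theta(u)\}$ of positive measure. This proves (b). □

## B. PROOF OF PROPOSITION 4.3

We identify the affine hull of $S$ with $\mathbb R^k$, where $k\ge2$, and use the Euclidean norm there. This affects only the constants. D'Acunto and Kurdyka [2005] prove the following. *If a real polynomial $f$ on $\mathbb R^k$ of degree at most $d$, where $d\ge2$, vanishes at $x_0$, then $\|\nabla f\|\ge c|f|^{1-1/R}$ near $x_0$, where $c>0$ and $R=d(3d-3)^{k-1}$.* We take $d=2m-2$, so that $R=2Q$.

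Fix supports $B$. Let $f_1,\dots,f_r$ be the following polynomials, all of degree at most $m-1$:

- $-s_i(a)$ for $a\in A_i$;
- $s_i(a)$ for $a\notin B_i$;
- $u_i(a,s_{-i})-u_i(b,s_{-i})$ for $a\in A_i$ and $b\in B_i$.

The function $g=\sum_e\max\{f_e,0\}^2$ is continuously differentiable, and its zero set $Y$ is a compact subset of $\mathcal N$. If $s\in\mathcal N(v)$ has support $B$, then $g(s)\le4r\|v-u\|^2$. On $S$, the function $g$ is bounded away from zero outside any neighborhood of $Y$, and everywhere if $Y$ is empty. There are finitely many supports and $S$ is bounded. It therefore suffices to prove $\operatorname{dist}(x,Y)\le Cg(x)^{1/R}$ for $x$ near $Y$.

At each $x$, the value and gradient of $g$ agree with those of the polynomial $g_T=\sum_{e\in T}f_e^2$, where $T=\{e:f_e(x)>0\}$. If $x$ is close enough to $x_0\in Y$, then $g_T(x_0)=0$. Apply the quoted inequality to the finitely many such $g_T$. By compactness, there is $c'>0$ such that $\|\nabla g^{1/R}\|\ge c'$ wherever $g>0$ in some neighborhood of $Y$.

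For $x$ sufficiently near $Y$, let $y$ minimize $g(y)^{1/R}+\frac{c'}2\|y-x\|$ over $\mathbb R^k$. Comparison with $y=x$ gives $\|y-x\|\le\frac2{c'}g(x)^{1/R}$, so $y$ lies in that neighborhood. If $g(y)>0$, minimality would give $\|\nabla g^{1/R}(y)\|\le c'/2$, a contradiction. Hence $y\in Y$, as required.

The almost sure rate follows from the law of the iterated logarithm. □

## C. PROOF OF LEMMA 5.1

Renumber the components so that $F'=(F_1,\dots,F_{k-1})$ has independent differentials at $0$. Choose a linear form $\tau$ such that $(\eta,\tau)=(F'(x),\tau(x))$ is a system of analytic coordinates near $0$. In these coordinates,
$$F_k(0,\tau)=a\tau^L+O(|\tau|^{L+1}),\qquad a\ne0.$$
Thus $s^*$ is an isolated point of $\mathcal N$. For some $c>0$ and all $s$ near $s^*$, it follows that
$$\operatorname{dist}(s,\mathcal N)=\|s-s^*\|\ge c|\tau|.\tag{3}$$

Fix $z\in\mathcal U$. Let $G=(G',G_k)$ have the components $z_i(l,s_{-i})-z_i(0,s_{-i})$, numbered like those of $F$. Every zero of $F+tG$ near $0$ is a totally mixed equilibrium of $u+tz$.

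By the implicit function theorem, the first $k-1$ equations $\eta+tG'(\eta,\tau)=0$ have an analytic solution $\eta(t,\tau)$ near $(0,0)$. It satisfies $\eta(0,\tau)=0$ and $\partial_t\eta(0,0)=-G'(0)$. Substituting it into $F_k+tG_k$ gives
$$H(t,\tau)=a\tau^L+t\Lambda(z)+O\big(|\tau|^{L+1}+|t\tau|+t^2\big),$$
where $\Lambda(z)=G_k(0)-\nabla_\eta F_k(0)\cdot G'(0)$. The linear map $z\mapsto G(0)$ is onto $\mathbb R^k$, so $\Lambda$ is a nonzero linear functional.

Suppose that $z$ lies in the open half-space $\{a\Lambda(z)<0\}$. For each $\sigma>0$,
$$t^{-1}H(t,\sigma t^{1/L})\to a\sigma^L+\Lambda(z)\qquad\text{as }t\downarrow0.$$
This limit has opposite signs at suitable $0<\sigma_1<\sigma_2$. For small $t$, the function $H(t,\cdot)$ therefore has a zero in $[\sigma_1t^{1/L},\sigma_2t^{1/L}]$. The corresponding equilibrium of $u+tz$ tends to $s^*$, and (3) gives $\phi(t,z)\ge c\sigma_1t^{1/L}$.

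Hence $\vartheta(z)\le1/L$ on a set of positive measure, and so $\theta(u)\le1/L$. □
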